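# Client Sampling under Secure Aggregation: Round Complexity with Stateless Clients and Averaged Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with $P$ clients, FLEDGE corrects the client sampling error by storing a gradient for every client. With cohorts of $p$ clients, it finds an $\varepsilon$-stationary point in $\tilde O((1+\sqrt P/p)T)$ rounds. Here $T=\zeta\Delta/\varepsilon^2$, $\zeta$ is the Hessian heterogeneity, and $\Delta$ is the initial gap.

We determine how much of this rate survives when clients keep no state and the server sees only the unweighted average of a random cohort's gradients at common points. Local steps run on a similar loss held by the server. Suppose that $p\le P/2$, that $p$ and $T$ exceed a constant, and that client gradients agree at the initial point.

(i) If cohorts are anonymous, the minimax number of rounds is $\Theta(T+T^2/p)$ for all $T\le(P/p)^{p/30}$. Thus $O(\log T)$ clients can be as hard as infinitely many. A cutoff of the form $(P/p)^{\Theta(p)}$ is necessary.

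(ii) If the server knows who participated and $p\gtrsim\log P$, the minimax number is $\Theta(T+\min\{T^2/p,\sqrt{P/p}\,T\})$.

## 1. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients. Usually only a small random cohort takes part in each round, so the server's gradient carries a sampling error.

The paper [1] controls this error with FLEDGE, which combines the stored gradients of SAGA [2] with the recursive differences of SARAH [3]. After one full round at the initial point, cohorts of size $\sqrt P$ give the same round complexity as full participation, up to logarithms. The price is memory: each update involves vectors saved at the participants' previous visits.

This memory is often unavailable. Under secure aggregation [4] the server receives only a sum, so it cannot keep the vectors. In cross-device FL the clients are usually assumed stateless [5], so they cannot keep them either. Can FLEDGE be improved to work with cohort averages alone?

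Earlier results suggest that the loss should be polynomial in $P$. Arjevani [6] and Arjevani, Daniely, Jegelka and Lin [7] studied finite sums in which one component is sampled and its index is hidden. They showed that about $P^2$ samples are necessary and sufficient to recover an exact gradient. So anonymity alone leaves the finite-sum dependence on $\varepsilon$ intact, up to logarithms. We show that anonymity together with averaging destroys it over an exponentially long range.

### 1.1. Contributions

First, for anonymous cohorts, we prove that $\Theta(T+(T^2+\sigma_c^2/\varepsilon^2)/p)$ rounds are optimal whenever $T$ and $\sigma_c/\varepsilon$ are at most $(P/p)^{p/30}$. Here $\sigma_c$ bounds the gradient heterogeneity at the initial point. The rate has order $\varepsilon^{-4}$ and does not depend on $P$. Exponential convergence under the Polyak–Łojasiewicz (PL) condition is lost over a similar range. The main step constructs $P$ integers whose random subset sums reveal a common shift no faster than Gaussian samples would.

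Second, for known participants and $p\gtrsim\log P$, we prove that FLEDGE's factor $1+\sqrt P/p$ becomes $\Theta(\sqrt{P/p})$ at high accuracy. Cohorts of size $\sqrt P$ then lose a factor $P^{1/4}$, and $O(T)$ rounds require $p=\Omega(P)$.

Both results assume $p\le P/2$, with $p$ and $T$ above a constant. They cover all randomized algorithms in the averaged-gradient model defined next.

## 2. Anonymous Cohorts: A Small Population Behaves like an Infinite One

The problem is
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1P\sum_{i=1}^Pf_i(x)\Big\},$$
started from $x^0=0$. The server also knows a proxy loss $f_0$, on which it may compute without limit. The proxy replaces the single client that performs local updates in FLEDGE.

**Assumption 1.** The functions $f_0,\dots,f_P$ are $C^2$ and $L$-smooth, $0<\zeta\le2L$, and:

- $\|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le\zeta$ for all $x$ and $0\le i,j\le P$;
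- $f(0)-\inf f\le\Delta$;
- $\|\nabla f_i(0)-\nabla f(0)\|\le\sigma_c$ for $1\le i\le P$.

As in [1], gradient heterogeneity is bounded only at the initial point.

In each round, the server broadcasts at most $K$ points. The bound $K$ may depend on every parameter except $d$. A cohort $S$ is then drawn uniformly from the $p$-subsets of $[P]$, independently of the past. The server receives the values and gradients of
$$f_S=\frac1p\sum_{i\in S}f_i$$
at the broadcast points. In the *roster model* it also learns $S$. In the *anonymous model* it does not.

An algorithm must return one point $x$ with $\|\nabla f(x)\|\le\varepsilon$, with probability at least $2/3$. Let $R_{\rm ros}$ and $R_{\rm anon}$ be the smallest round budgets that achieve this on all instances in all dimensions. Write
$$T=\frac{\zeta\Delta}{\varepsilon^2},\qquad s=\frac{\sigma_c}{\varepsilon},\qquad\Gamma=\Big(\frac Pp\Big)^{p/30}.$$
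The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1. Algorithm description

The upper bounds use a standard combination of SARAH with proximal steps on a similar loss; see, for example, [8]. Put $\psi_S=f_S-f_0$.

**Algorithm 1** (parameters $H,m,b$)

For $t=0,\dots,H-1$:

1. If $m$ divides $t$, set $g^t=\mathrm{Reset}(x^t)-\nabla f_0(x^t)$.
2. Otherwise, obtain $g^t$ by adding to $g^{t-1}$ the mean of $\nabla\psi_S(x^t)-\nabla\psi_S(x^{t-1})$ over $b$ new cohorts.
3. Choose $x^{t+1}\in\arg\min_x\{f_0(x)+\langle g^t,x\rangle+2\zeta\|x-x^t\|^2\}$.

Return a uniformly random point among $x^1,\dots,x^H$.

The routine $\mathrm{Reset}(x)$ estimates $\nabla f(x)$. Appendix C gives three versions.

### 2.2. Complexity analysis

The key observation is that a cohort average can take $\binom Pp$ values. These values can fill a very fine lattice so evenly that the finiteness of the population gives the server no help.

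**Theorem 1.** *Under Assumption 1, let $C\le p\le P/2$ and $T\ge C$. Then*
$$c\Big(T+\frac{\min\{T^2+s^2,\Gamma^2\}}p\Big)\le R_{\rm anon}\le C\Big(T+\frac{T^2+s^2}p\Big).$$
*The second term of the lower bound holds in dimension one, even if each round reveals the entire function $f_S$. Moreover,*
$$R_{\rm anon}=\tilde O\Big(P\binom Pp^2+\sqrt{\frac Pp}\,T\Big),\tag{1}$$
*where $\tilde O$ hides logarithms of $T$ and $\binom Pp$.*

The first two bounds match when $T,s\le\Gamma$. Bound (1) shows that this range cannot be extended beyond $(P/p)^{O(p)}$.

In the instances that give the terms in $T$, all clients agree near $x^0$. A free full round at $x^0$, as in Option II of [1], therefore does not remove those terms.

**Theorem 2.** *Let $C\le p\le P/2$, $\varepsilon\le\Delta/64$, $L\ge2\mu+\zeta/2$, and $\zeta^2\Delta/(\mu^2\varepsilon)\ge C$. In the anonymous model, returning $x$ with $f(x)-\inf f\le\varepsilon$ with probability $2/3$ requires*
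$$\frac cp\min\Big\{\frac{\zeta^2\Delta}{\mu^2\varepsilon},\ \Gamma^2\Big\}$$
*rounds. This holds for one-dimensional quadratics that satisfy Assumption 1 with $\sigma_c=0$ and whose average is $\mu$-strongly convex, hence $\mu$-PL.*

## 3. Known Rosters: The Cost of Averaging Alone

With the roster, the server can combine cohort averages linearly to obtain an exact gradient. This takes order $P$ rounds, although almost every client has appeared after order $P/p$ rounds. The next theorem shows that no algorithm avoids the resulting cost.

**Theorem 3.** *Under Assumption 1, let $C\log P\le p\le P/2$ and $T\ge C$. Then*
$$R_{\rm ros}=\Theta\Big(T+\min\Big\{\frac{T^2+s^2}p,\ P+\sqrt{\frac Pp}\,T\Big\}\Big).$$

Thus knowing the participants does not improve the order of the complexity until $T+s$ exceeds about $\sqrt{Pp}$.

## 4. Scope

The lower bounds concern equally weighted averages at common points. They do not cover client state, client-specific weights or models, or general nonlinear messages. In particular, arbitrary local updates at the sampled clients are outside the model.

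One part does extend to such updates. The term in $s$ of Theorem 1 uses quadratics with a common Hessian. On these, local gradient, momentum and proximal steps with common coefficients are affine in the client's data. Their aggregate reveals nothing beyond $f_S$.

We do not determine the best constant in the exponent of $\Gamma$, or the exact order of $R_{\rm ros}$ for $p\ll\log P$.

## References

[1] Anonymous. Reducing communication in federated learning with a novel single-loop variance reduction method. OPT 2022 submission. See also Oko, Akiyama, Murata and Suzuki, arXiv:2209.00361.

[2] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[3] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

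[4] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

[5] S. P. Karimireddy et al. Breaking the centralized barrier for cross-device federated learning. NeurIPS, 2021.

[6] Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686.

[7] Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.

[8] X. Jiang, A. Rodomanov, S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327.

[9] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

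[11] A. Fazla, E. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. Preprint, 2026.

[12] J. So, R. Ali, B. Güler, J. Jiao, S. Avestimehr. Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning. AAAI, 2023.

[13] R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. Journal of Cryptology, 1996.

[14] S. Bobkov, G. Chistyakov, F. Götze. Fisher information and the central limit theorem. Probability Theory and Related Fields, 2014.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[16] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publications Mathématiques de l'IHÉS, 1995.

# Appendix

Appendix A compares the results with earlier work, and Appendix B collects tools. Appendix C proves the upper bounds. Appendices D and E prove the lower bounds. The main new ingredient is Lemma 8.

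## Appendix A. Further Literature Review

**Table 1.** Rounds for $\sigma_c=0$ and unrestricted local computation, under the conditions of the cited results.

| Information available | Rounds | Source |
|---|---|---|
| Stored individual gradients | $\tilde O(T+\sqrt P\,T/p)$ | [1] |
| Averages and roster | $\Theta(T+\min\{T^2/p,\sqrt{P/p}\,T\})$ | Theorem 3 |
| Averages only, $T\le\Gamma$ | $\Theta(T+T^2/p)$ | Theorem 1 |

### A.1. Lower bounds

Peng, Tang and Jia [9] proved the $\sqrt P$ lower bound for individually smooth finite sums with access to single components. Appendix E adapts their gated chain, which builds on [10]. Lemma 9 lets us use noise larger by a factor $\sqrt p$, which gives the stronger bound for averages.

In the online setting, variance that grows with distance is known to worsen nonconvex rates [11]. Our $T^2$ term has the same origin. The new point is that it persists for a fixed population of logarithmic size. For $p=1$, the method of [7] rules this out.

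### A.2. Aggregation and subset sums

Repeated sums with known rosters can be inverted, a fact studied as a privacy risk in [12]. Our exact reset uses it, and our anonymous reset uses the frequency rounding of [7].

Random subset sums modulo an integer are nearly uniform, by a second-moment argument [13]. We need a Fisher information bound over the integers. We obtain it by combining a second moment with a lattice version of a convolution inequality from [14].

## Appendix B. Tools

### B.1. Standard facts

**Hoeffding [15].** The mean of $q$ samples in $[0,1]$, drawn with or without replacement, deviates from its expectation by at least $t$ in a given direction with probability at most $e^{-2qt^2}$.

**Talagrand [16].** If $Z$ has independent coordinates in $[0,1]$ and $\varphi$ is convex and 1-Lipschitz, then $\Pr(|\varphi(Z)-\operatorname{med}\varphi(Z)|\ge t)\le4e^{-t^2/4}$.

**Hellinger distance.** The distance $\|\sqrt\rho-\sqrt{\rho'}\|_2$ is at least the total variation distance. Its square is jointly convex and is subadditive over products.

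Fix a smooth nondecreasing function $\Psi$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$.

### B.2. Smoothness of integer distributions

For a finitely supported law $\rho$ on $\mathbb Z$, define
$$\partial\rho(x)=\rho(x+1)-\rho(x),\qquad I(\rho)=\sum_x\big(\sqrt{\rho(x+1)}-\sqrt{\rho(x)}\big)^2.$$
The functional $I$ is convex and translation invariant.

**Lemma 4.** *Let $\beta=\|\partial^2\rho\|_\infty$. Then $(\partial\rho(x))^2\le2\beta\max\{\rho(x),\rho(x+1)\}$. Consequently, every summand of $I(\rho)$ is at most $2\beta$.*

**Proof.** By reflection, assume $\rho(x+1)=\rho(x)-\gamma$ with $\gamma>0$. For $j=\lceil\gamma/\beta\rceil$,
$$0\le\rho(x+j)\le\rho(x)-j\gamma+\tfrac12\beta j(j-1)\le\rho(x)-\tfrac12j\gamma.$$
Hence $\gamma^2\le2\beta\rho(x)$. The second claim follows from $(\sqrt a-\sqrt b)^2\le(a-b)^2/\max\{a,b\}$. ∎

**Lemma 5** (lattice form of an inequality in [14]). *If $V_j=\|\partial\rho_j\|_1$, then*
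$$I(\rho_1*\rho_2*\rho_3)\le2(V_1V_2+V_1V_3+V_2V_3).$$

**Proof.** First let $u_j$ be uniform on an interval of $\ell_j$ integers. Then
$$\|\partial^2(u_1*u_2*u_3)\|_\infty\le\|\partial u_1\|_1\|\partial u_2\|_1\|u_3\|_\infty=\frac4{\ell_1\ell_2\ell_3}.$$
At most $\ell_1+\ell_2+\ell_3$ summands of $I$ are nonzero. Lemma 4 gives
$$I(u_1*u_2*u_3)\le8\sum_{j<k}\frac1{\ell_j\ell_k}.$$

In general, write $\rho_j(x)=\int_0^\infty\mathbf 1\{\rho_j(x)>t\}\,dt$ and split each level set into maximal intervals. This expresses $\rho_j$ as a mixture of uniform laws. The mixture mean of $1/\ell_j$ is the integral over $t$ of the number of intervals, which equals $V_j/2$. Convexity of $I$ completes the proof. ∎

## Appendix C. Missing Proofs for Algorithm 1

### C.1. Descent

**Lemma 6.** *Suppose that $bp\ge m$, that $H=\lceil2080T\rceil$, and that each reset has mean squared error at most $v\le\varepsilon^2/1080$. Then Algorithm 1 succeeds with probability at least $9/10$.*

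**Proof.** The function $\psi=f-f_0$ is $\zeta$-smooth. Since $f_0\ge\inf f-\psi$, the objective in step 3 is coercive and has a minimizer.

Put $d^t=x^{t+1}-x^t$ and $e^t=g^t-\nabla\psi(x^t)$. Comparing the minimizer with $x^t$ gives
$$f(x^{t+1})-f(x^t)\le-\langle e^t,d^t\rangle-\tfrac32\zeta\|d^t\|^2\le\frac{\|e^t\|^2}{2\zeta}-\zeta\|d^t\|^2.\tag{2}$$
Its optimality condition gives $\|\nabla f(x^{t+1})\|\le\|e^t\|+5\zeta\|d^t\|$.

Between resets, $e^t-e^{t-1}$ has conditional mean zero and conditional second moment at most $\zeta^2\|d^{t-1}\|^2/(bp)$. With $A=\zeta^2\sum_t\mathbb E\|d^t\|^2$, this yields
$$\sum_t\mathbb E\|e^t\|^2\le Hv+A.$$
Summing (2) now gives $A\le2\zeta\Delta+Hv$. Therefore
$$\frac1H\sum_t\mathbb E\|\nabla f(x^{t+1})\|^2\le\frac{2(Hv+A)+50A}H\le\frac{104\zeta\Delta}H+54v\le\frac{\varepsilon^2}{10}.$$
Apply Markov's inequality. ∎

Take $m=H$ and $b=\lceil H/p\rceil$. For the single reset, average $1+\lceil1080s^2/p\rceil$ cohorts at $0$. This proves the bound $O(T+(T^2+s^2)/p)$ in both models.

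### C.2. Exact resets with a roster

**Lemma 7.** *For $p\le P/2$, the expected number of cohorts needed for their indicators to span $\mathbb R^P$ is $O(P+(P/p)\log P)$.*

**Proof.** Suppose the current span has codimension $k\ge1$. Row reduction gives a vector $u$ orthogonal to it with at least $k$ nonzero entries. We show that
$$\Pr(\langle u,\mathbf 1_S\rangle\ne0)\ge\tfrac1{12}\min\{1,kp/P\}.\tag{3}$$
Summing the reciprocals over $k$ then proves the lemma.

Let $n$ entries of $u$ differ from a most frequent value. A maximal family of disjoint pairs with unequal entries has at least $n/2$ pairs, because the unpaired entries are all equal. Keep
$$j=\min\Big\{\lceil n/2\rceil,\ \Big\lfloor\frac{P/(2p)+1}2\Big\rfloor\Big\}$$
of these pairs.

Since $(2j-1)p/P\le1/2$, the cohort contains exactly one of these $2j$ indices with probability at least $jp/P$. Exchanging that index with its partner is a measure-preserving involution of this event, and it changes the sum. So the sum is nonzero with probability at least $jp/(2P)\ge\frac1{12}\min\{1,np/P\}$.

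If the most frequent value is zero, then $n\ge k$ and (3) follows. If $np/P>1/2$, then $jp/(2P)\ge1/12$. In the remaining case, $S$ avoids all $n$ exceptional entries with probability at least $1/2$, and its sum is then nonzero. ∎

To reset at $x$, query $x$ until the indicators span $\mathbb R^P$. Solve $\sum_t\lambda_t\mathbf 1_{S_t}/p=\mathbf 1/P$ and return $\sum_t\lambda_t\nabla f_{S_t}(x)=\nabla f(x)$. For $p\ge\log P$, this costs $O(P)$ rounds in expectation.

With $m=\lceil\sqrt{Pp}\rceil$ and $b=\lceil m/p\rceil$, the expected total is
$$O\big(P(1+H/m)+Hb\big)=O\big(P+\sqrt{P/p}\,T\big).$$
Stopping at ten times this bound loses at most $1/10$ in success probability. This proves the upper bound in Theorem 3.

### C.3. Exact resets without a roster

Let $B=\binom Pp$ and $\nu=1/(100H)$. The vector $\nabla f_S(x)$ takes at most $B$ values, each with probability a multiple of $1/B$. By Hoeffding's inequality, rounding the frequencies from $O(B^2\log(B/\nu))$ rounds recovers its law, and hence $\nabla f(x)$, with probability $1-\nu$. Call this the slow reset.

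Keep the list $Z$ of points at which it has been used, and put $\phi_i=(1,(\nabla f_i(z))_{z\in Z})$. The population mean $\bar\phi$ is known. To reset at $x$, query $Z\cup\{x\}$ for $\tilde O(P)$ rounds. By Lemma 7 and repetition, the unseen indicators span $\mathbb R^P$ with probability $1-\nu$. Write $\phi_S$ for the cohort mean of the $\phi_i$.

- If a linear map $W$ satisfies $W\phi_S=\nabla f_S(x)$ for all observed cohorts, spanning gives $W\phi_i=\nabla f_i(x)$ for every $i$. Return $W\bar\phi$.
- Otherwise, run the slow reset and append $x$ to $Z$.

The second case strictly increases the rank of $(\phi_i)_{i\le P}$, so it occurs fewer than $P$ times. All resets are correct with probability at least $0.98$. The parameters of Appendix C.2 now give (1). ∎

## Appendix D. Lower Bounds for Anonymous Cohorts

### D.1. A population with smooth subset sums

**Lemma 8.** *Let $C\le p\le P/2$, and let $M$ be an integer with $1\le M\le\Gamma$. There are integers $a_1,\dots,a_P\in[-M,M]$ such that the law $\rho$ of $\sum_{i\in S}a_i$ satisfies*
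$$I(\rho)\le\frac C{pM^2}.$$

**Proof.** Draw the $a_i$ independently from the uniform law $u$ on $\{-M,\dots,M\}$. It suffices to bound $\mathbb E_aI(\rho)$.

*Step 1: split the cohort into three parts.* Put
$$q=\lfloor p/3\rfloor,\qquad r=p-3q,\qquad Q=\lfloor(P-r)/3\rfloor\ge2q.$$
Order the clients randomly, put the first $r$ in $S$, and divide the next $3Q$ into three groups of size $Q$. Add an independent uniform $q$-subset of each group to $S$. By symmetry, $S$ is a uniform cohort.

Given the ordering and the $a_i$, the law of the sum is a translate of a convolution of three laws. These laws depend on disjoint sets of the $a_i$. Convexity and Lemma 5 therefore give
$$\mathbb E_aI(\rho)\le6\big(\mathbb E_a\|\partial\rho_1\|_1\big)^2,\tag{4}$$
where $\rho_1$ is the law of a uniform $q$-subset sum of $a_1,\dots,a_Q$.

*Step 2: take a second moment.* Let $A,A'$ be independent uniform $q$-subsets of $[Q]$, and put $k=|A\setminus A'|$. Given the sets, the sums over $A\cap A'$, $A\setminus A'$ and $A'\setminus A$ are independent. Thus
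$$\mathbb E_a(\partial\rho_1(x))^2=\mathbb E_k\sum_yu^{*(q-k)}(y)\big(\partial u^{*k}(x-y)\big)^2.$$
Put $\beta=\mathbb E_k\|\partial^2u^{*k}\|_\infty$. Applying Lemma 4 to $u^{*k}$ gives
$$\mathbb E_a(\partial\rho_1(x))^2\le2\beta\big(u^{*q}(x)+u^{*q}(x+1)\big).$$

Let $w=M\sqrt q$. The law $u^{*q}$ has second moment at most $w^2$. Cauchy–Schwarz with weight $1+x^2/w^2$ gives $\sum_x\sqrt{u^{*q}(x)}\le C\sqrt w$. Hence $\mathbb E_a\|\partial\rho_1\|_1\le C\sqrt{\beta w}$, and (4) becomes
$$\mathbb E_aI(\rho)\le C\beta w.\tag{5}$$
It remains to prove $\beta\le Cw^{-3}$.

*Step 3: the terms with $k\ge4$.* With $\ell=2M+1$, the characteristic function of $u$ is
$$\hat u(t)=\frac{\sin(\ell t/2)}{\ell\sin(t/2)}.$$
For $|t|\le2\pi/\ell$, the inequality $\cos z\le1-2z^2/\pi^2$ on $[-\pi,\pi]$ gives $0\le\hat u(t)\le1-cM^2t^2$. For $2\pi/\ell\le|t|\le\pi$, we have $|\hat u(t)|\le\pi/(\ell|t|)\le1/2$. In both ranges,
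$$|\hat u(t)|\le(1+cM^2t^2)^{-1/2}.$$
For $k\ge4$, Fourier inversion and Bernoulli's inequality give
$$\|\partial^2u^{*k}\|_\infty\le\int_{\mathbb R}\frac{t^2\,dt}{(1+ckM^2t^2/4)^2}\le\frac C{M^3k^{3/2}}.$$
Since $\mathbb Ek=q(1-q/Q)\ge q/2$, Hoeffding's inequality gives $\Pr(k\le q/4)\le e^{-q/8}$. These terms therefore contribute at most $Cw^{-3}$ to $\beta$.

*Step 4: the terms with $k\le3$.* Here $\|\partial^2u^{*k}\|_\infty\le2$, and
$$\Pr(k\le3)=\binom Qq^{-1}\sum_{j\le3}\binom qj\binom{Q-q}j\le4P^6\binom Qq^{-1}.$$
Put $\Lambda=p\log(P/p)$. For $p$ above an absolute constant,
$$q\ge p/4,\qquad Q/q\ge\max\{2,P/(2p)\}\ge\sqrt{P/p},\qquad\log P\le\Lambda/1000.$$
So $\binom Qq\ge(Q/q)^q\ge e^{\Lambda/8}$. On the other hand,
$$P^6w^3\le P^8M^3\le e^{0.108\Lambda}\le e^{\Lambda/8}.$$
These terms contribute at most $8w^{-3}$. Now (5) gives $\mathbb E_aI(\rho)\le C/w^2$, as required. ∎

### D.2. Proofs of Theorems 1 and 2

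Fix the integers from Lemma 8, with mean $\bar a$. For $\theta\in\{0,1\}$, put $b_i=a_i-\bar a+\theta$. The $b_i$ have mean $\theta$ and satisfy $|b_i|\le3M$. Our instances have the form
$$f_i=f_0+b_ih,\qquad f=f_0+\theta h,$$
where $f_0$ and $h$ do not depend on $\theta$.

The function $f_S$ is determined by $\sum_{i\in S}a_i+p\theta$. By the triangle inequality, the two laws of this number have squared Hellinger distance at most $p^2I(\rho)\le Cp/M^2$. After $N$ rounds, the two transcript laws have total variation distance at most $\sqrt{CNp/M^2}$.

If the two instances have disjoint sets of acceptable outputs, success requires distance at least $1/3$. Therefore
$$N\ge cM^2/p.\tag{6}$$

**The term in $s$.** We may assume $s\ge6$, since otherwise the term in $T^2$ dominates. Take
$$f_0(x)=Lx^2/2,\qquad h(x)=3\varepsilon x,\qquad M=\lfloor\min\{s/6,\Gamma\}\rfloor.$$
All Hessians are equal, and gradient deviations are at most $6\varepsilon M\le\sigma_c$. The gap is at most $9\varepsilon^2/(2L)\le\Delta$, because $T\ge C$ and $\zeta\le2L$. The two derivatives differ everywhere by $3\varepsilon$, so (6) applies.

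**The term in $T^2$.** Put $X=\Delta/(5\varepsilon)$ and $M=\lfloor\min\{cT,\Gamma\}\rfloor\ge1$. Define $f_0(0)=h(0)=0$ and
$$f_0'(x)=-5\varepsilon+5\varepsilon\Psi\Big(\frac x{2X}\Big),\qquad h'(x)=3\varepsilon\Psi\Big(\frac xX\Big).$$
For every $0\le i\le P$,
$$|f_i''|\le CM\varepsilon/X\le\zeta/2$$
when $c$ is small. All clients agree near $0$. Also $f'\ge-5\varepsilon$ everywhere, $f'<0$ on $(-\infty,0]$, and $f'\ge0$ on $[X,\infty)$. The gap is therefore at most $5\varepsilon X=\Delta$.

For $x\le X/2$, both derivatives are at most $-2\varepsilon$. For $x\ge X/2$, they differ by $3\varepsilon$. No point is $\varepsilon$-stationary for both instances, so (6) applies.

Together with the $\Omega(T)$ bound in Appendix E.2, which holds for every $p$, this proves Theorem 1.

**The PL case.** Take $X=\sqrt{\Delta/\mu}$, $\gamma=8\mu\sqrt{\varepsilon/\Delta}\le\mu$, and
$$f_0(x)=\mu(x-X)^2,\qquad h(x)=\gamma x^2/2,\qquad M=\lfloor\min\{\zeta/(6\gamma),\Gamma\}\rfloor\ge1.$$
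Then $|b_ih''|\le\zeta/2$, $h'(0)=0$, $f\ge0$ and $f(0)=\Delta$. So Assumption 1 holds with $\sigma_c=0$.

Since $f''\ge2\mu$, an acceptable output lies within $\sqrt{\varepsilon/\mu}$ of the minimizer. The two minimizers are separated by
$$\frac{\gamma X}{2\mu+\gamma}\ge\frac83\sqrt{\frac\varepsilon\mu}.$$
Now (6) proves Theorem 2. ∎

## Appendix E. Lower Bound for Known Rosters

### E.1. How well can cohorts be reweighted?

**Lemma 9.** *Let $C\log P\le p\le P/2$ and $1\le N\le P/1600$. With probability at least $0.98$, all real $\lambda_1,\dots,\lambda_N$ with sum one satisfy*
$$\Big\|\sum_t\lambda_t\frac{\mathbf 1_{S_t}}p-\frac{\mathbf 1}P\Big\|^2\ge\frac1{800Np}.$$

**Proof.** Define
$$X_t=\mathbf 1_{S_t}-\frac pP\mathbf 1,\qquad v=\frac{p(1-p/P)}{P-1}\le\frac{2p}P,\qquad e=\frac{\mathbf 1}{\sqrt P},\qquad Y_t=\sqrt v\,e+X_t.$$
By symmetry, $\mathbb EY_tY_t^\top=v\,\mathrm{Id}$. Also $\|Y_t\|^2\ge p/2$. Let $\Pi_t$ project onto the span of $Y_1,\dots,Y_t$. Whenever the denominator is nonzero,
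$$\|\Pi_te\|^2-\|\Pi_{t-1}e\|^2=\frac{\langle e-\Pi_{t-1}e,Y_t\rangle^2}{\|Y_t-\Pi_{t-1}Y_t\|^2}.\tag{7}$$
Each numerator has mean at most $v$. Their sum is at most $100Nv$ with probability $0.99$.

For the denominators, fix $\Pi_{t-1}$ and let $Z$ have independent Bernoulli$(p/P)$ coordinates. The function
$$\varphi(Z)=\|\Pi_{t-1}(\sqrt v\,e+Z-(p/P)\mathbf 1)\|$$
is convex and 1-Lipschitz. Its second moment is at most $v+Np/P\le3Np/P$, so its median is at most $\sqrt p/4$. Talagrand's inequality gives $\Pr(\varphi>\sqrt p/2)\le4\exp(-p/64)$.

The value $p$ is a mode of $\sum_iZ_i$, so it has probability at least $1/(P+1)$. Condition on this value and take a union bound over $t$. Since $p\ge C\log P$, all denominators in (7) are at least $p/4$ with probability $0.99$.

On both events, $\|\Pi_Ne\|^2\le400Nv/p\le1/2$. For $X=\sum_t\lambda_tX_t$, the vector $\sqrt v\,e+X$ lies in the span. Therefore
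$$\frac v{v+\|X\|^2}\le\|\Pi_Ne\|^2,$$
which gives $\|X\|^2\ge p/(800N)$. Divide by $p^2$. ∎

Work in $\mathbb R^{1+P}$ with basis $e_0,\dots,e_P$, and define
$$v_i=e_0+R\Big(e_i-\frac1P\sum_{l=1}^Pe_l\Big),\qquad v_S=\frac1p\sum_{i\in S}v_i.$$
The population mean of the $v_i$ is $e_0$. Call a subspace *safe* if the projection of $e_0$ onto it has norm at most $1/8$.

Every vector in the span of $v_{S_1},\dots,v_{S_N}$ is either orthogonal to $e_0$ or a multiple of an affine combination of them. By Lemma 9, this span is safe with probability at least $0.98$ when
$$R=8\sqrt{800Np}.\tag{8}$$

We also use the following fact. Let $U:\mathbb R^{1+P}\to\mathbb R^d$ be a uniformly random isometry, and let $E$ be a fixed safe subspace. Suppose that $\|z\|\le1$ and that $z$ depends on $U$ only through $U|_E$. Then
$$\Pr\big(\langle Ue_0,z\rangle\ge1/4\big)\le\frac{64}{d-P-1}.\tag{9}$$
Indeed, the component of $e_0$ in $E$ contributes at most $1/8$. Given $U|_E$, the image of the other component has a uniform direction in $(UE)^\perp$, and Chebyshev's inequality applies.

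### E.2. The chain

Let $x=(x_0,\dots,x_H)$ with blocks in $\mathbb R^d$, and take independent random isometries $U_0,\dots,U_H$ as above. Put
$$J(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad r_j=\langle U_je_0,J(x_j)\rangle.$$
Define the proxy $F_0(x)=\|x\|^2/2$ and the clients
$$F_i(x)=\frac{\|x\|^2}2-(1+r_0)-\sum_{j=1}^H\Psi(r_{j-1})\big(1+\langle U_jv_i,J(x_j)\rangle\big).\tag{10}$$
Their average $F$ is obtained by replacing the last inner product with $r_j$.

**Regularity.** The clients agree near $0$, and $F(0)-\inf F\le3H$ for $H\ge1$. The first two derivatives of $J$ are bounded independently of $d$. Each summand involves two adjacent blocks, so all Hessians have norm at most $C(1+R)$.

**Large gradient.** There is an absolute $c_0>0$ such that $r_H\le1/2$ implies $\|\nabla F(x)\|\ge c_0$.

To see this, take the first $j$ with $r_j\le1/2$. The gradient in block $j$ is $x_j-\kappa\nabla r_j$, where
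$$\kappa=1+\Psi'(r_j)(1+r_{j+1})\in[1,C],$$
or $\kappa=1$ if $j=H$. It can vanish only if $x_j=tU_je_0$ with $t=\kappa(1+t^2)^{-3/2}>0$. But $r_j\le1/2$ forces $t\le1/\sqrt3$, and then the right side is at least $(3/4)^{3/2}>1/\sqrt3$.

By rotational symmetry, the norm of this block gradient depends only on $\kappa$ and on a point in a plane. It is continuous and tends to infinity with $\|x_j\|$. Compactness gives $c_0$.

**Phases.** Choose either $(N,R)=(1,0)$, or $N$ as in Lemma 9 and $R$ as in (8). Divide the rounds into phases $1,\dots,H$. A phase ends after $N$ rounds, or earlier if the span of its vectors $v_S$ has become unsafe. Whenever queries are chosen, the earlier rounds of the current phase therefore span a safe subspace.

Each phase has length $N$ with probability at least $0.98$. By Markov's inequality, the total length is at least $NH/2$ with probability at least $0.96$. Fix such a cohort sequence and the algorithm's random seed. Suppose the algorithm uses at most $NH/2-1$ rounds, and treat its output as a query in one more round.

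Consider a modified run in which replies during phase $j$ omit the summands of (10) with index above $j$. A query in phase $j$ depends only on $U_0,\dots,U_{j-1}$ and on the restriction of $U_j$ to a safe subspace.

Take $d$ large. By (9) and a union bound, with probability $0.99$ every query in every phase $j$ satisfies $r_l<1/4$ for all $l\ge j$. On this event the omitted summands vanish near each query. By induction, the modified and actual runs coincide, and the output has gradient norm at least $c_0$. Averaging over the isometries gives a fixed instance on which this happens with probability at least $0.9$.

**Scaling.** For $0\le i\le P$, set
$$f_i(x)=\frac{g^2}\lambda F_i\Big(\frac{\lambda x}g\Big),\qquad g=\frac{2\varepsilon}{c_0},\qquad\lambda=\frac{c\zeta}{1+R},\qquad H=\Big\lfloor\frac{c_1T}{1+R}\Big\rfloor.$$
For small absolute $c$ and $c_1$, every Hessian has norm at most $\zeta/2\le L$, and the gap is at most $\Delta$. Thus Assumption 1 holds with $\sigma_c=0$. On the failure event, the output has gradient norm at least $2\varepsilon$.

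The choice $(N,R)=(1,0)$ gives $\Omega(T)$ rounds for every $p$. This also holds in the anonymous model, which provides less information.

Next take $N=\lfloor\min\{P/1600,c_2T^2/p\}\rfloor$, with $c_2$ small enough that (8) gives $H\ge1$. If $N\ge1$, then $NH=\Omega(T\sqrt{N/p})$. Hence
$$R_{\rm ros}\ge c\min\{T^2/p,\ \sqrt{P/p}\,T\}.\tag{11}$$
The $\Omega(T)$ bound absorbs the subtracted round and covers the case $N=0$.

### E.3. Initial heterogeneity and proof of Theorem 3

Take $N=\lfloor\min\{P/1600,cs^2/p\}\rfloor$, with $c$ small enough that (8) gives $2\varepsilon R\le\sigma_c$. Again we may assume $N\ge1$. Let
$$f_0(x)=\frac L2\|x\|^2,\qquad f_i(x)=f_0(x)-2\varepsilon\langle Uv_i,x\rangle.$$
Assumption 1 holds, since the gap is $2\varepsilon^2/L\le\Delta$.

An $\varepsilon$-stationary point must have cosine at least $\sqrt3/2$ with $Ue_0$. After $N$ rounds the observed span is safe with probability $0.98$. For large $d$, (9) then shows that the algorithm fails with probability at least $0.9$. Therefore
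$$R_{\rm ros}\ge c\min\{s^2/p,\ P\}.\tag{12}$$

If $T\ge\sqrt{Pp}$, the right side of (11) has order $P+\sqrt{P/p}\,T$. If $T<\sqrt{Pp}\le s$, the right side of (12) has that order. If both $T$ and $s$ are below $\sqrt{Pp}$, the two bounds together give order $(T^2+s^2)/p$. Combining these cases with $\Omega(T)$ proves Theorem 3. ∎
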